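# Finite-State Stochastic Approximation: The Optimal Trade-off Between Memory, Variance and Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Approximation (SA) run in fixed precision is a finite-state machine, and its error stalls at a floor. With $N$ states in dimension $d$, stochastic rounding gives a squared error of order $N^{-1/d}$, which Polyak–Ruppert averaging lowers to $N^{-2/d}$ for smooth problems. We ask how much averaging can achieve when the machine is designed for it. For mean fields of Hölder smoothness $p\ge1$ with a nondegenerate root, the number of states needed to bring the iterates within $\varepsilon$ of the root, and their average within $\delta$, is shown to be
$$\max\{\varepsilon^{-\alpha},\ \delta^{-\alpha/p},\ \varepsilon^{-1}\delta^{-d/p}\},\qquad \alpha=\max\{2,\ d,\ 1+d/p\},$$
up to logarithmic factors. Thus averaging raises the best floor to the power $p$. With a Lipschitz Jacobian and $d\ge2$, the best averaged floor is $N^{-4/d}$. Unless $d=1$ or $p=1$, no scheme is optimal for both the iterates and their average. The lower bound holds for strongly convex minimization, while the upper bound needs neither a gradient nor a Lyapunov function.

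## I. Introduction

Stochastic Approximation (SA) locates a root of a mean field from noisy evaluations. In signal processing and machine learning it is often run in low precision, with the iterate rounded at random to a grid of resolution $\Delta$ after each update. Dieuleveut, Fort, Moulines and Wai [1] treat this recursion within a general theory of SA beyond gradients. Their bound on the squared error of a randomly stopped iterate has a floor proportional to $\Delta$; see also [2].

The other output rule discussed in [1] is the Polyak–Ruppert average [3]. It suits low precision well, since the average can be accumulated outside the device and is never read back. For strongly convex objectives with Lipschitz Hessian, Yang et al. [4] proved that averaging lowers the floor to $O(\Delta^2)$. They also showed that the unaveraged recursion cannot beat order $\Delta$. A bounded grid has $N\asymp\Delta^{-d}$ points, so these floors are $N^{-1/d}$ and $N^{-2/d}$. They are the best guarantees in terms of $N$ that we know in the literature. Later analyses of stochastic rounding, such as [5], also concern a given recursion.

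Limits valid for all algorithms are the subject of finite-memory inference [6]. Leighton and Rivest [7] showed that an $N$-state machine can estimate the parameter of a coin with squared error $\Theta(1/N)$ and no better; see [8], [9] for refinements. In that problem there is no unknown function, no query point to store, and no averaging of the output.

This article determines, up to logarithmic factors, which pairs of floors an $N$-state scheme can attain, in every dimension and for every smoothness $p\ge1$.

The **first part** (Sections II–IV) gives the model and the theorem. The **second part** (Section V) proves the lower bound. It starts from the tree representation of [7], and shows that the mean of the iterates is too analytic in the unknown parameter to follow an oscillating root. The **third part** (Section VI) constructs an optimal scheme. That scheme recomputes the digits of an approximate root instead of storing them, and corrects the remaining error in expectation only.

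The construction borrows several known devices:

- hierarchical interpolation [10];
- the shifted rounding of Saks and Zhou [11];
- logarithmic-space arithmetic [12];
- decoding from the least significant digit, as in phase estimation [13];
- random selection of one term of an expansion, as in multilevel debiasing [14].

**Notations.** $B(x,r)$ is the Euclidean ball, $e_j$ is the $j$-th basis vector, and floors of vectors are taken coordinatewise. $Q_\Delta$ denotes unbiased stochastic rounding of each coordinate to a neighboring multiple of $\Delta$. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on the parameters $d,p,L$ of Section III. We set $\lambda:=\log_2(1/\delta)$, and $\tilde O(\cdot)$ hides a factor $C\lambda^C$.

## II. Finite-State Stochastic Approximation Scheme

### A. Definition

We seek the root $\theta$ of a mean field $h:\mathbb R^d\to\mathbb R^d$, observed through an oracle $H(w,X)$.

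> **$N$-state scheme.** Let $\mathcal S$ be a set of $N$ states, with an initial state $S_0$, labels $\omega:\mathcal S\to\mathbb R^d$ and a Markov kernel $\mathsf K$. For $k\ge0$,
> $$w_k=\omega(S_k),\qquad S_{k+1}\sim\mathsf K\big(S_k,H(w_k,X_{k+1}),\,\cdot\,\big).$$

As in [7], the kernel is arbitrary but does not depend on time, and fresh randomness is free. The query point is a function of the state, so it is paid for in memory.

Let $\bar w_T:=T^{-1}\sum_{k<T}w_k$. The scheme is **$(\varepsilon,\delta)$-accurate** on a problem if
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|w_k-\theta\|^2\le\varepsilon^2,\qquad \limsup_{T\to\infty}\mathbb E\|\bar w_T-\theta\|^2\le\delta^2. \tag{1}$$
We call the two left-hand sides the *iterate floor* and the *averaged floor*. The second never exceeds the first, so we take $\delta\le\varepsilon$.

### B. Motivating Examples

The low-precision recursion of [1],
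$$w_{k+1}=Q_\Delta\big(w_k+\gamma H(w_k,X_{k+1})\big), \tag{2}$$
is such a scheme once it is clipped to a box. So are its variants with finite-precision momentum, error feedback, straight-through buffers or counters. Every bit of these buffers counts towards $\log_2N$.

## III. Assumptions

Fix $d\ge1$, a real number $p\ge1$, and $L\ge2$. Let $q:=\lceil p\rceil-1$.

**H1.** The $X_k$ are i.i.d. For all $w$, $\mathbb E H(w,X_1)=h(w)$ and $\|H(w,X_1)-h(w)\|\le L(1+\|w\|)$ almost surely.

**H2.** The field $h$ has a root $\theta\in[0,1]^d$, and $\|h(w)\|\ge\|w-\theta\|/L$ for all $w$.

**H3.** The field $h$ is $L$-Lipschitz. Its derivatives of orders $1,\dots,q$ exist and are bounded by $L$, and $D^qh$ is $(p-q)$-Hölder with constant $L$.

Thus $p=1$ means a Lipschitz field and $p=2$ a Lipschitz Jacobian. The inequality in H2 holds whenever $-h$ is strongly monotone with modulus $1/L$. This covers strongly convex minimization and TD(0) with full-rank features. Under H2–H3, $\|w-\theta\|^2$ is equivalent to the criterion $\|h(w)\|^2$ used in [1].

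## IV. Memory Complexity

Let $N(\varepsilon,\delta)$ be the least $N$ for which a single $N$-state scheme is $(\varepsilon,\delta)$-accurate on every problem satisfying H1–H3. Define
$$\alpha:=\max\{2,\ d,\ 1+d/p\},\qquad N_\star(\varepsilon,\delta):=\max\{\varepsilon^{-\alpha},\ \delta^{-\alpha/p},\ \varepsilon^{-1}\delta^{-d/p}\}.$$

> **Theorem 1.** For all $0<\delta\le\varepsilon\le1$ with $\delta\le1/2$,
> $$c\,\lambda^{-\alpha}N_\star(\varepsilon,\delta)\ \le\ N(\varepsilon,\delta)\ \le\ C\lambda^{C}N_\star(\varepsilon,\delta).$$
> The lower bound holds even if $-h$ is known to be the gradient of a strongly convex function.

The required number of bits is therefore $\log_2N_\star$ up to an additive $O(1+\log\lambda)$. We omit logarithmic factors in the following discussion.

**What averaging achieves.** Taking $\delta=\varepsilon$ shows that the best iterate floor is $N^{-2/\alpha}$. Taking $\varepsilon=1$ shows that the best averaged floor is $N^{-2p/\alpha}$. For Lipschitz fields the two agree. For $d\ge2$, the iterate floor stops improving at $p=d/(d-1)$, whereas the averaged floor keeps improving as $N^{-2p/d}$.

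**Bias against variance.** Given $N$ and $\varepsilon\ge N^{-1/\alpha}$, the smallest attainable $\delta$ is
$$\max\{N^{-p/\alpha},\ (N\varepsilon)^{-p/d}\}.$$
Both optimal floors are attained together exactly when $\alpha=d+1$, that is, when $d=1$ or $p=1$. If $d\ge2$ and $p\le d/(d-1)$, a scheme with optimal iterates gains nothing from averaging in the worst case.

**Comparison with stochastic rounding.** For $d=1$ and $p=2$, Theorem 1 shows that no scheme improves the order of the guarantee of [4]. For $d\ge2$ and $p=2$, both known floors can be improved.

| Scheme | Iterate floor | Averaged floor |
|---|---|---|
| Recursion (2), see [1], [4] | $N^{-1/d}$ | $N^{-2/d}$ |
| Optimal, tuned for the iterates | $N^{-2/d}$ | $N^{-(4d-4)/d^2}$ |
| Optimal, same iterate floor as (2) | $N^{-1/d}$ | $N^{-(4d-2)/d^2}$ |
| Optimal, tuned for the average | $1$ | $N^{-4/d}$ |

In the proofs we write
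$$R:=\delta^{1/p},\qquad \alpha_0:=\max\{2,\ 1+d/p\}.$$
We assume that $\delta$ is below a small constant. The other cases follow by adjusting $c$ and $C$.

## V. Lower Bounds

### A. A One-Parameter Family of Problems

Fix a scheme that is $(\varepsilon,\delta)$-accurate on all strongly convex problems satisfying H1–H3. Fix a ball $B(z,r)\subset[0,1]^d$, and let $n$ be the number of states whose label lies in its interior.

Let $\chi$ be a fixed smooth function, equal to $1$ on $B(0,1/2)$ and supported in the open unit ball. Set
$$u(w):=c_1\nabla\big[(w_1-z_1)\,\chi((w-z)/r)\big],$$
with $c_1\le1$ chosen so that $\|u\|\le1$. In this section, a subscript $1$ on a vector denotes its first coordinate. Consider
$$H(w,X):=z-w+f(w_1)e_1+Xu(w), \tag{3}$$
where $X\in\{-1,1\}$ and $\mathbb P(X=1)=e^\tau/(1+e^\tau)$. The parameter satisfies $|\tau|\le A:=c_2r^p$. The function $f$ is either $0$ or
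$$f(y)=3\delta\cos\big(y/(C_0R)\big). \tag{4}$$

We have $\mathbb EX=\tanh(\tau/2)$, and the $k$-th derivatives of $u$ are $O(r^{-k})$. Take $c_2$ small and $C_0$ large. Then all the seminorms in H3 of the perturbation $fe_1+\tanh(\tau/2)u$ are at most $1/2$. Hence $-h$ is the gradient of a $\frac12$-strongly convex function.

Suppose $A\ge\delta$. The root $\theta(\tau)$ then lies in $B(z,r/2)$, where $u=c_1e_1$, and it satisfies
$$\theta_1(\tau)-f(\theta_1(\tau))=z_1+c_1\tanh(\tau/2). \tag{5}$$
In particular H1–H3 hold with $L=2$.

Let $\pi_\tau$ be the Cesàro limit of the law of $S_k$, and let $\mu(\tau):=\sum_s\pi_\tau(s)\omega_1(s)$. By (1) and Jensen's inequality, for $|\tau|\le A$,
$$|\mu(\tau)-\theta_1(\tau)|\le\delta,\qquad \sum_s\pi_\tau(s)\big(\omega_1(s)-\theta_1(\tau)\big)^2\le\varepsilon^2. \tag{6}$$

We use the **Markov chain tree theorem** [7]. An *arborescence* is a set of positive-probability transitions that has no cycle, leaves each state at most once, and has maximum cardinality among such sets. Its weight is the product of its transition probabilities. The theorem states that the Cesàro limit of $\mathbb P(S_k=s)$ is the fraction of the total weight carried by the arborescences in which the path from $S_0$ ends at $s$.

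**Lemma 1.** There are numbers $a_{s,j}\ge0$, independent of $\tau$, such that
$$\pi_\tau(s)=\sum_{j=0}^na_{s,j}\,e^{j\tau-\psi(\tau)},\qquad \psi(\tau):=\log\sum_{s,j}a_{s,j}e^{j\tau}.$$

*Proof.* Transitions from a state with $u(\omega(s))=0$ do not depend on $\tau$. Those from the other states, of which there are at most $n$, have probabilities $(k_+e^\tau+k_-)/(1+e^\tau)$ with $k_\pm\ge0$. So the set of arborescences does not depend on $\tau$. Multiplied by $(1+e^\tau)^n$, each weight is a polynomial in $e^\tau$ of degree at most $n$ with nonnegative coefficients. ∎

Regard $a_{s,j}e^{j\tau-\psi(\tau)}$ as a joint law of $(s,j)$. Then $\psi'=\mathbb E_\tau j\in[0,n]$ and $\psi''=\operatorname{Var}_\tau j\in[0,n^2/4]$.

### B. Counting States in a Ball

The first bound is a local version of the argument of [7].

**Proposition 1.** If $A\ge C\delta$, then $n\gtrsim\max\{1/\varepsilon,\ A/\varepsilon^2\}$.

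*Proof.* Take $f=0$. By (5) and (6), $\mu(A)-\mu(-A)\ge c_1A/2$. Moreover $\mu'=\operatorname{Cov}_\tau(\omega_1(s),j)\le\varepsilon\sqrt{\psi''}$. Since $\psi''\le n^2/4$ and $\int\psi''\le n$,
$$c_1A/2\le\varepsilon\int_{-A}^A\sqrt{\psi''(\tau)}\,d\tau\le\varepsilon\min\{An,\ \sqrt{2An}\}.\qquad∎$$

The second bound remains strong when the iterates are widely spread.

**Proposition 2.** If $A\ge CR\lambda$, then $n\gtrsim A/(R\lambda)^2$.

*Proof.* Take $f$ as in (4), and set
$$D:=\lceil\log_2(6/\delta)\rceil,\qquad \ell:=16\pi C_0(D+2)R/c_1\asymp R\lambda .$$
By assumption $\ell\le A$. Suppose that $2n\ell^2\le A$. We derive a contradiction.

*Step 1: $\mu$ extends to a complex disc.* The interval $[-A,A]$ contains at least $A/(2\ell)$ non-overlapping intervals of length $2\ell$. On one of them, with center $\tau_0$, the function $\psi'$ increases by at most $2n\ell/A\le1/\ell$. Consider the entire function
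$$\Phi(\zeta):=\mathbb E_{\tau_0}\exp\big(\zeta(j-\psi'(\tau_0))\big).$$
For real $|\zeta|\le\ell$ we have $\log\Phi(\zeta)=\psi(\tau_0+\zeta)-\psi(\tau_0)-\zeta\psi'(\tau_0)\le1$. Hence $|\Phi|\le e$ on the complex disc $|\zeta|\le\ell$.

Since $\Phi(0)=1$ and $\Phi'(0)=0$, the Schwarz lemma gives $|\Phi(\zeta)-1|\le(e+1)|\zeta|^2/\ell^2$. This is at most $1/4$ for $|\zeta|\le\ell/4$. On this smaller disc, each $\pi_{\tau_0+\zeta}(s)$ is therefore holomorphic, and
$$|\pi_{\tau_0+\zeta}(s)|\le\pi_{\tau_0+\operatorname{Re}\zeta}(s)\,\frac{\Phi(\operatorname{Re}\zeta)}{|\Phi(\zeta)|}\le2\,\pi_{\tau_0+\operatorname{Re}\zeta}(s).$$
By (6), $|\mu|\le2(1+\varepsilon)\le4$ there.

*Step 2: $\mu$ cannot follow the root.* The function $\varphi(\tau):=\mu(\tau)-z_1-c_1\tanh(\tau/2)$ is holomorphic and bounded by $6$ for $|\tau-\tau_0|\le\ell/4$. Its Taylor polynomial of degree $D$ at $\tau_0$ has real coefficients. By Cauchy's estimates, this polynomial is within $6\cdot2^{-D}\le\delta$ of $\varphi$ on $[\tau_0-\ell/8,\tau_0+\ell/8]$. By (5) and (6), it is within $2\delta$ of $f(\theta_1(\tau))$ on that interval.

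Differentiating (5) gives $\theta_1'\ge c_1/4$. So $\theta_1$ sweeps an interval of length at least $c_1\ell/16=(D+2)\pi C_0R$. Thus $f(\theta_1(\tau))$ takes the values $\pm3\delta$ alternately at $D+2$ points. The polynomial then changes sign $D+1$ times, which is impossible. ∎

**Proof of the lower bound in Theorem 1.** For $r\le1/2$, the cube contains $\gtrsim r^{-d}$ disjoint open balls of radius $r$.

- Proposition 1 with $r\asymp R$ gives $N\gtrsim\varepsilon^{-1}R^{-d}$. This quantity is at least $R^{-d}$ and at least $\varepsilon^{-1-d/p}$.
- Proposition 1 with $r=1/2$ gives $N\gtrsim\varepsilon^{-2}$.
- Proposition 2 with $r^p\asymp R\lambda$ gives $N\gtrsim(R\lambda)^{-1-d/p}$.
- Proposition 2 with $r=1/2$ gives $N\gtrsim(R\lambda)^{-2}$.
- For $h(w)=\theta-w$, some label must lie within $\varepsilon$ of $\theta$. Since $\theta\in[0,1]^d$ is arbitrary, $N\gtrsim\varepsilon^{-d}$.

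Together these give $N\gtrsim\lambda^{-\alpha}N_\star$. ∎

## VI. An Optimal Scheme

### A. Elementary Routines

A *routine* is a finite-state scheme that halts, and its *size* is its number of states. Running routines in sequence adds their sizes. Holding a register with $k$ values during a routine multiplies its size by $k$. A register can be overwritten in one step by any random function of its content. States that ignore the oracle have label $0$, except for the output states in Section VI-D.

A quantity is *negligible* if it can be made smaller than any prescribed power of $\delta$ by enlarging constants. All guarantees below hold outside events of negligible probability, and all accuracy parameters lie in $[\delta^2,1]$.

Only the routine of Lemma 2 can fail on its own. Every other routine calls it $\delta^{-O(1)}$ times, so a union bound applies. A register value outside its nominal range is replaced by a default value. Hence the bounds on sizes and durations also hold after a failure.

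The basic routine is recursion (2) in dimension one.

**Lemma 2 (Measuring).** Let $b$ be a given linear combination, with $O(1)$ terms and bounded coefficients, of coordinates of $h$ at points of norm $O(1)$. Let $0\le A=O(1)$ and $\sigma\le1$. A routine of size $\tilde O((A+\sigma)/\sigma^2)$ returns either "overflow" or a number $Z$ with $|Z|\le A+\sigma$, such that:

a) a returned number satisfies $|Z-b|\le\sigma$;

b) if $|b|\le A$, there is no overflow and $\mathbb EZ-b$ is negligible, with $Z:=0$ on overflow.

Its expected duration is $\tilde O(\sigma^{-2})$.

*Proof.* Querying one term of $b$ at random and rescaling gives i.i.d. variables $Y_k$ with mean $b$ and $|Y_k|\le B=O(1)$. Let $\gamma:=\sigma^2/(C\lambda)$, $z_0:=0$, and
$$z_k:=Q_\gamma\big(z_{k-1}+\gamma(Y_k-z_{k-1})\big).$$
At each step an independent clock ticks with probability $\gamma$. Return $z_T$, where $T$ is the time of tick number $M:=\lceil C\lambda\rceil$. Declare overflow as soon as $|z_k|>A+\sigma$. This takes $O(M(A+\sigma)/\gamma)$ states.

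Consider the recursion without the overflow rule. It satisfies $|z_k|\le B+1$ and
$$z_k=\big(1-(1-\gamma)^k\big)b+\sum_{j\le k}(1-\gamma)^{k-j}\xi_j,$$
where the $\xi_j$ are martingale differences bounded by $(2B+1)\gamma$. By Azuma's inequality, the sum exceeds $\sigma/2$ in absolute value with probability at most $2e^{-c\sigma^2/\gamma}$.

The time $T$ is independent of $(z_k)$ and has mean $M/\gamma$. So, outside a negligible event, the sum stays within $\sigma/2$ up to time $T$. Finally,
$$\mathbb E(1-\gamma)^T=\Big(\frac{1-\gamma}{2-\gamma}\Big)^M\le2^{-M}.$$
Claim a) follows by Markov's inequality. Claim b) follows because $|\mathbb Ez_T-b|\le B2^{-M}$ and overflow has negligible probability. ∎

**Lemma 3 (Locating).** A routine of size $\tilde O(r^{-d-1})$ returns a point within $r$ of $\theta$.

*Proof.* Let $\sigma:=r/(3L\sqrt d)$. Scan a $(\sigma/L)$-net of the cube, of cardinality $O(r^{-d})$. At each point, measure the coordinates of $h$ in turn with $A=\sigma$. Return the first point with no overflow. The point nearest to $\theta$ has $\|h\|\le\sigma$, so it passes. Any point that passes has $\|h\|\le3\sigma\sqrt d$, so it is within $r$ of $\theta$ by H2. ∎

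We next show how to compute with numbers that are too long to store. A *table* is a string of $\tilde O(1)$ bits, determined by $h$ and by a *seed* with $\tilde O(1)$ possible values. It is *readable at cost $S$* if one routine of size $\tilde O(S)$ produces the seed, and another returns any requested bit given the seed. Only the seed is kept between two reads.

**Lemma 4 (Tables).**

a) Let $y_1,\dots,y_n$ be bounded reals with $n=\tilde O(1)$, possibly depending on earlier seeds. Let $\eta$ be a power of two. Suppose that each $y_i$ can be estimated within $\eta/(20n)$ by a routine of size $\tilde O(S)$. Then some table of numbers $\hat y_i\in\eta\mathbb Z$, with $|\hat y_i-y_i|\le\eta$, is readable at cost $S$. Each $\hat y_i$ is determined by the seed and any such estimate of $y_i$.

b) A logarithmic-space computable function of $O(1)$ tables readable at cost $S$ is readable at cost $S$.

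*Proof.* a) We use the shift of [11]. Try $u=0,\frac1{2n},\dots,\frac{2n-1}{2n}$ in turn. Accept $u$ if, for every $i$, a fresh estimate $\tilde y_i$ satisfies $\operatorname{dist}(\tilde y_i/\eta+u,\mathbb Z)>1/(10n)$.

Index $i$ can reject $u$ only if $\operatorname{dist}(y_i/\eta+u,\mathbb Z)\le3/(20n)$, which holds for at most one $u$. So some $u$ is accepted, and we take it as the seed. For this $u$, every $y_i/\eta+u$ is farther than $1/(20n)$ from $\mathbb Z$. Hence every later estimate rounds to the same value $\hat y_i:=\eta\lfloor y_i/\eta+u\rfloor$.

b) On an input of length $\tilde O(1)$, a logarithmic-space machine with a step counter has $\tilde O(1)$ configurations. Hold the configuration in a register, and read each input bit when it is needed. ∎

We apply b) using the following facts. The sum of a list of binary integers, and the product and integer quotient of two binary integers, are computable in logarithmic space; for division see [12]. Such functions are closed under composition. Hence b) covers any fixed number of rational operations, roundings, and sums over a common denominator.

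From now until the final proof, we assume $p>1$ and write $\nu:=\min\{1,p-1\}$.

### B. Reading the Root Without Storing It

Let $r_l:=2^{-l}$. A *chain* is a sequence $c_l\in r_l\mathbb Z^d$, $0\le l\le m$, with
$$\|c_l-\theta\|_\infty\le2r_l,\qquad c_{l-1}=r_{l-1}\lfloor c_l/r_{l-1}\rfloor .$$
Let $P_l$ be the polynomial map, of degree at most $q$ in each variable, that interpolates $h$ on $c_l+r_l\{0,\dots,q\}^d$. Set $P_{-1}:=0$. Interpolation reproduces the Taylor polynomial of $h$ of order $q$ at $\theta$. So H3 gives, for any fixed $C$,
$$\|P_l-h\|\lesssim r_l^p\quad\text{on }B(\theta,Cr_l). \tag{7}$$

Let $(\mathsf L_a)$ be the Lagrange basis for the nodes $a\in\{0,\dots,q\}^d$. For $i=(l,a,j)$ with $1\le j\le d$, put
$$b_i:=(h-P_{l-1})_j(c_l+r_la),\qquad \Lambda_i(w):=\mathsf L_a\big((w-c_l)/r_l\big)\,e_j .$$
Expanding each $P_l-P_{l-1}$ in this basis and using (7), we get
$$P_m=\sum_ib_i\Lambda_i,\qquad |b_i|\lesssim r_l^p. \tag{8}$$

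Each $b_i$ is a combination as in Lemma 2. Its points and coefficients depend only on $i$ and $c_l$, and $c_l$ has $O(r_l^{-d})$ possible values. Holding $c_l$ while measuring $b_i$ to accuracy $\sigma$ therefore takes
$$\tilde O\big(r_l^{-d}(r_l^p+\sigma)/\sigma^2\big) \tag{9}$$
states. A coarse level needs a long counter but a short address, and a fine level needs the reverse.

We also use an estimate for Newton steps with a frozen Jacobian. By H2, $\|Dh(\theta)^{-1}\|\le L$. Suppose that $\|J-Dh(\theta)\|\le\zeta\le1/(2L)$, and that $\|P-h\|\le\eta$ on $B(\theta,r)$. Then, for $w\in B(\theta,r)$,
$$\|w-J^{-1}P(w)-\theta\|\le2L\big((\zeta+Lr^\nu)\|w-\theta\|+\eta\big). \tag{10}$$
Indeed $\|J^{-1}\|\le2L$, and $\|h(w)-Dh(\theta)(w-\theta)\|\le Lr^\nu\|w-\theta\|$.

**Proposition 3.** For $\delta\le\rho\le1$, there is a table, readable at cost $\rho^{-\alpha_0}$, that contains a dyadic point $x$ and a rational matrix $J$ with
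$$\|x-\theta\|\le\rho,\qquad \|J-Dh(\theta)\|\lesssim\rho^{\nu/p}.$$

*Proof.* Let $t=r_m$ be the largest power of two with $t^p\le c\rho$, for a small constant $c$. Apply Lemmas 3 and 4a) to the coordinates of $\theta$, with $\eta=t$. This fixes a point $c_m\in t\mathbb Z^d$ with $\|c_m-\theta\|_\infty\le t$, and hence a chain. Given the seed, $c_m$ can be recomputed with $\tilde O(t^{-d-1})\le\tilde O(\rho^{-1-d/p})$ states.

To estimate $b_i$, recompute $c_m$, overwrite it by $c_l$, and apply Lemma 2. For an accuracy $\rho/\tilde O(1)$, the size (9) is $\tilde O(r_l^{p-d}\rho^{-2})$. This is monotone in $r_l\in[t,1]$, with endpoint values of order $\rho^{-1-d/p}$ and $\rho^{-2}$. By Lemma 4a), numbers $\hat b_i$ with $|\hat b_i-b_i|\le t^p/(m+1)$ are readable at cost $\rho^{-\alpha_0}$.

Let $\hat P:=\sum_i\hat b_i\Lambda_i$. By (7) and (8), $\|\hat P-h\|\lesssim t^p$ on $B(\theta,3\sqrt d\,t)$. Let $J$ have columns $(\hat P(c_m+te_j)-\hat P(c_m))/t$. Then $\|J-Dh(\theta)\|\lesssim t^\nu$.

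Apply $w\mapsto w-J^{-1}\hat P(w)$ exactly $\lceil p\rceil$ times, starting from $c_m$. For small $c$, (10) shows that the iterates stay in that ball. The last one has error $O(t^{1+\lceil p\rceil\nu}+t^p)\le\rho/2$. Truncating its binary expansion gives $x$, and Lemma 4b) concludes. ∎

### C. Writing a Point From Its Last Digits

To query the oracle at a point, the scheme must hold all its digits at once. We write them starting from the least significant one. The routine that finds the next digit then shrinks as the register grows.

**Proposition 4.** Let $r\in[\delta,1]$ and $8\le K=\tilde O(1)$ be powers of two. Let $v\in r\mathbb Z^d$ satisfy $\|v-\theta\|_\infty\le Kr/8$. Given $v\bmod Kr$, a routine of size $\tilde O(r^{-\alpha})$ returns $v$.

*Proof.* Suppose that we hold $v\bmod M$, where $M\ge Kr$ is a power of two. This register has $(M/r)^d$ values. If $M\ge8$, it determines $v$, because $v\in[-M/8,1+M/8]^d$.

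Otherwise, apply Proposition 3 with $\rho=M/8$ and a new seed. Read $(M/8)\lfloor8x/M\rfloor\bmod2M$, which takes four bits per coordinate. In each coordinate, this value is within $3M/8$ of $v$ modulo $2M$. The two candidates for that coordinate of $v\bmod2M$ are $M$ apart, so the nearer one is correct. Discard the seed and double $M$.

This stage has size $\tilde O((M/r)^dM^{-\alpha_0})\le\tilde O(\max\{r^{-d},r^{-\alpha_0}\})$. There are $O(\lambda)$ stages. ∎

### D. Removing the Bias

**Proposition 5.** Let $\varepsilon$ and $R$ be powers of two. A routine of size $\tilde O(N_\star(\varepsilon,\delta))$ returns a point $v$, always of norm $\tilde O(1)$, with
$$\mathbb E\|v-\theta\|^2=\tilde O(\varepsilon^2),\qquad \|\mathbb Ev-\theta\|=\tilde O(\delta).$$

*Proof.* *Step 1: the tables.* Let $\rho:=\min\{\varepsilon,R\}\ge\delta$, and take $x,J$ from Proposition 3. Let $r_m=R$, and define a new chain by $c_l:=r_l\lfloor x/r_l\rfloor$. From here on, $b_i$ and $\Lambda_i$ refer to this chain.

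To hold $c_l$, read $c_l\bmod16r_l$ from $x$ and apply Proposition 4. This takes $\tilde O(\rho^{-\alpha_0}+R^{-\alpha})\le\tilde O(N_\star)$ states.

Call level $l$ *coarse* if $r_l^p\ge\rho$, and *fine* otherwise. On coarse levels, (9) and Lemma 4a) give numbers $\hat b_i\in\rho\mathbb Z$ with $|\hat b_i-b_i|\le\rho$, readable at cost $N_\star$. On fine levels, set $\hat b_i:=0$. For $i$ of level $l$, define
$$\beta_i:=(b_i-\hat b_i)/\rho,\qquad a_i:=\min\{1,\ r_l^p/\rho\}\in[\delta/\rho,\,1].$$
Then $|\beta_i|\lesssim a_i$. We condition on the seeds, so all these quantities are fixed.

*Step 2: the root is nearly a polynomial in $\beta$.* Iterate $w\mapsto w-J^{-1}P_m(w)$ from $x$. By (7) and (10), the iterates stay in $B(\theta,R)$. Each step multiplies the error by $O(\delta^{\nu/p^2})$ and adds $O(\delta)$. After $\lceil p^2/\nu\rceil$ steps, the error is $O(\delta)$.

In the variable $y=(w-x)/\rho$, this iteration is $y\mapsto y-J^{-1}F(y)$, started at $0$. Here
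$$F(y):=\frac{P_m(x+\rho y)}{\rho}=\hat F(y)+\sum_i\beta_iF_i(y),$$
with $F_i(y):=\Lambda_i(x+\rho y)$ and $\hat F:=\sum_i(\hat b_i/\rho)F_i$.

These polynomials lie in a space of fixed dimension. The $F_i$ have bounded coefficients, since $\|x-c_l\|_\infty\le r_l$ and $\rho\le r_l$. By (7) and $\delta\le\rho$, the polynomial $F$ is bounded on the unit ball, so its coefficients are bounded too. Hence those of $\hat F$ are $O(\lambda)$.

The last iterate is $\Gamma(F)$, where $\Gamma$ is a polynomial map of bounded degree. The coefficients of $\Gamma$ are fixed polynomials in the entries of $J^{-1}$. Expanding $\Gamma$ at $\hat F$ gives
$$\theta=x+\rho\sum_{I=(i_1,\dots,i_k)}g_I\,\beta_{i_1}\cdots\beta_{i_k}+O(\delta),\qquad g_I:=\frac1{k!}D^k\Gamma(\hat F)[F_{i_1},\dots,F_{i_k}]. \tag{11}$$
The length $k\ge0$ is bounded, so there are $\tilde O(1)$ tuples. Each $g_I$ has norm $\tilde O(1)$ and is readable at cost $N_\star$, by Lemma 4b).

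Let $\mathcal I$ be the set of tuples with
$$a_{i_1}\cdots a_{i_k}\ge\delta/\rho. \tag{12}$$
It contains the empty tuple. The tuples outside $\mathcal I$ contribute $\tilde O(\delta)$ to (11).

*Step 3: sampling one factor.* If $\rho=\varepsilon$, let $\kappa:=0$. Otherwise $\rho=R>\delta$, and we define $\kappa>0$ by $(\rho/\delta)^\kappa=\varepsilon/\rho$. This identity then holds in both cases. Let $\sigma_i$ be the largest power of two not exceeding $\rho a_i^{-\kappa}$. Then $\rho\le\sigma_i\le\varepsilon$, and $\sigma_i=\rho$ on coarse levels.

Write $c_l$ as in Step 1, and measure $b_i$ to accuracy $\sigma_i$, obtaining $Z$. On a coarse level, (9) is $\tilde O(\rho^{-\alpha_0})$. On a fine level, (9) is
$$\tilde O\big(r_l^{-d}/\sigma_i\big)=\tilde O\big(r_l^{-d}\rho^{-1}(r_l^p/\rho)^{\kappa}\big).$$
This is monotone in $r_l\in[R,\rho^{1/p}]$, with endpoint values $R^{-d}/\varepsilon$ and $\rho^{-1-d/p}$. Both are at most $N_\star$.

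Now set
$$\hat\beta_i:=\big(Q_{\sigma_i}(Z)-\hat b_i\big)/\rho .$$
Its mean is $\beta_i$ up to a negligible error. Since $\hat b_i\in\sigma_i\mathbb Z$ and $|b_i-\hat b_i|\lesssim\sigma_i$, the number $\rho\hat\beta_i/\sigma_i$ is a bounded integer. In particular
$$|\hat\beta_i|\lesssim a_i^{-\kappa}. \tag{13}$$
To obtain this integer, keep only $Q_{\sigma_i}(Z)/\sigma_i$ modulo a large fixed power of two, and discard $Z$ and $c_l$. Then read the corresponding residue of $\hat b_i/\sigma_i$. The result fits in a register with $O(1)$ values.

*Step 4: the output.* Draw $I=(i_1,\dots,i_k)$ uniformly from $\mathcal I$. Sample its $k$ factors one after another with fresh oracle calls, also when an index is repeated. Set
$$Y:=x+\rho\,|\mathcal I|\,g_I\,\hat\beta_{i_1}\cdots\hat\beta_{i_k}.$$
The factors are independent given $I$, so (11) gives $\|\mathbb EY-\theta\|=\tilde O(\delta)$. By (12) and (13),
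$$\|Y-\theta\|=\tilde O\big(\rho\,(\rho/\delta)^\kappa\big)=\tilde O(\varepsilon).$$

Truncate $Y$ to $O(\lambda)$ binary digits, with error at most $\delta$. Once $I$ and the $k$ bounded integers are added to the seed, $Y$ is readable at cost $N_\star$.

Let $v:=Q_\varepsilon(Y)$, and choose a power of two $K=\tilde O(1)$, $K\ge8$, large enough that $\|v-\theta\|_\infty\le K\varepsilon/8$. We can sample $v\bmod K\varepsilon$ without storing $Y$. In each coordinate, read the last $\log_2K$ bits of $\lfloor Y_j/\varepsilon\rfloor$. Decide whether to round up by comparing the fractional digits, one at a time, with fair coins.

Proposition 4 then returns $v$ with $\tilde O(\varepsilon^{-\alpha})$ states. Rounding preserves the mean, and failures change both moments by negligible amounts. ∎

**Proof of the upper bound in Theorem 1.** If $p=1$, use the routine of Lemma 3 with $r=\delta$. Its size is $\tilde O(\delta^{-d-1})=\tilde O(N_\star)$. If $p>1$, decrease $\varepsilon$ and $\delta$ by constant factors so that $\varepsilon$ and $R$ are powers of two and $\delta\le\varepsilon$. Then use Proposition 5.

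The scheme repeats the following cycle.

1. Run the routine, obtaining $v$.
2. Enter a state with label $v$, and stay there for an independent geometric time of mean $T_0$.
3. Return to the initial state.

The routine has expected duration $\delta^{-O(1)}$, uniformly over H1–H3, and all labels have norm $\tilde O(1)$. Take $T_0$ to be a large power of $1/\delta$. By the renewal–reward theorem, the empirical law of the iterates converges almost surely. Its limit differs negligibly, in total variation, from the law of $v$.

The two floors in (1) are therefore $\tilde O(\varepsilon^2)$ and $\tilde O(\delta^2)$. Applying this construction to $(\varepsilon,\delta)/(C\lambda^C)$ gives an $(\varepsilon,\delta)$-accurate scheme with $\tilde O(N_\star)$ states. ∎

## VII. Conclusions

We have determined how many states SA needs for a prescribed accuracy of its iterates and of their average. Averaging raises the best floor to the power $p$, the smoothness of the mean field. When $d\ge2$ and $p>1$, the full gain requires noisier iterates. The answer is the same for gradient and non-gradient fields.

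The result has three limits. The two bounds differ by logarithmic factors. The constants depend on the dimension, which is held fixed. Finally, our scheme has cycles of polynomial length, but we have not optimized its sample complexity. Whether a recursion as simple as (2) can approach these floors remains open.
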